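# FINDING COLOURFUL COVERS AND PARTITIONS OF A TREE

Claude

*Autonomous unpublished manuscript*

Suppose that a tree is partitioned in $n$ ways, each time into at most $n$ subtrees. We give a polynomial algorithm that selects one subtree from each partition so that the tree is covered, and extend it to products of a fixed number of trees that are cut one factor at a time in a common order. If the selected subtrees must also be shrunk to a partition, we give a quasi-polynomial algorithm, and a polynomial one when the given subtrees form a fork-free family. It follows that a connected maximin share allocation of chores on a tree, with additive costs, can be found in quasi-polynomial time.

## 1. Introduction

Let $R$ be a tree with vertex set $V$, let $N=\{1,\dots,n\}$, and for $i\in N$ let $\mathcal P_i$ be a partition of $V$ into at most $n$ subtrees. We ask for a cover of $R$ that takes one subtree from each partition:

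$$(K_0)\qquad \sum\{x_i(P):P\in\mathcal P_i\}=1\quad(i\in N),$$
$$\sum\{x_i(P): i\in N,\ v\in P\in\mathcal P_i\}\ge 1\quad(v\in V),$$
$$x_i(P)\in\{0,1\}.$$

Borrowing the adjective attached to the theorem of [2], we call a solution a *colourful cover*. The linear relaxation of $K_0$ is always feasible. Fewer than $n$ partitions would not do, since they might all be the same partition with $n$ members.

Bárány, Edmonds and Wolsey [3] study covers of a tree by shrinking them to partitions. Their problem $C_2$ allows at most one piece to be taken from each given subtree. Its colourful form is:

$(K_1)$: Partition $V$ into subtrees $S_1,\dots,S_n$, some possibly empty, so that each $S_i$ lies in a member of $\mathcal P_i$.

Two subtrees $T_1,T_2$ have a *fork* if a path with both ends in $T_1\setminus T_2$ meets a path with both ends in $T_2\setminus T_1$. It is shown in [3] that a cover without forks can always be shrunk to a partition. Members of different $\mathcal P_i$ may have forks, so $K_1$ asks for more than $K_0$.

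The corresponding packing problem yields to a greedy argument, which is in essence how maximin share allocations of goods on a tree are found in [5]. Problem $K_1$ is the same question for chores, whose division on graphs is studied in [6]. Xiao, Qiu and Huang [12] prove that the required allocations exist on spiders and on trees of small depth, and leave general trees open. Dynamic programming over the subsets of $N$ finds a solution, if there is one, in time exponential in $n$.

Our first result is a polynomial algorithm that always solves $K_0$ (Theorem 3). The members of all $n$ partitions are represented by vectors in a single space of dimension $n$, in such a way that any uncovered vertex shows how to improve a determinant. The method also applies to products of a fixed number of trees, cut in stages in a common order (Theorem 4).

Our second result is an algorithm that always solves $K_1$ in time $n^{O(\log^2 n)}$, after polynomial preprocessing (Theorem 9). We have not been able to make it polynomial in general, though the first algorithm suffices in the fork-free case. Section 3 introduces a condition of Hall type, Section 4 shows how to find either a partition or a violation of this condition, and Section 5 uses each violation to decrease a potential. Section 6 treats chores, a location problem, and graphs other than trees.

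Several of the tools are borrowed. Optimising the order of a determinant over transversals is an instance of valuated matroid intersection [7], [11], although we give a direct argument. The induction on tight sets follows Halmos and Vaughan [10]. The weights that double the girth of a graph are due to Fenner, Gurjar and Thierauf [8]. The functions used in Section 5 come from the theory of divisors on graphs [1], where it is standard to take their pointwise maximum [9].

## 2. Covering with one subtree from each partition

We identify a subtree with its vertex set. Fix a root $r$ of $R$. The root of a subtree is its vertex nearest to $r$, and $R(w)$ consists of $w$ and its descendants. Put $m=|V|$.

We first normalise both problems. Contract every edge that is cut by none of the $\mathcal P_i$. At most $n(n-1)$ edges remain. If at most $n$ vertices remain, give each its own index, and both problems are solved. Otherwise refine each $\mathcal P_i$ until it has exactly $n$ members. A solution of the new instance gives one of the old, so in treating $K_0$ and $K_1$ we may assume that

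$$|\mathcal P_i|=n\quad(i\in N),\qquad n<m\le n^2 .$$

For $f\in\mathbf Q(t)$ let $\operatorname{ord}f$ be the order of $f$ at $t=0$, with $\operatorname{ord}0=\infty$. Thus $\operatorname{ord}fg=\operatorname{ord}f+\operatorname{ord}g$, and the order of a sum is at least the least order of its terms.

Number the vertices $0,\dots,m-1$ so that each comes after its ancestors, and identify a vertex with its number. In particular $r=0$. Writing $[r,v]$ for the path from $r$ to $v$, set

$$z_v=\sum_{u\in[r,v]}t^{2mu}\quad(v\in V),\qquad y_w=z_w+t^{2mw+m}\quad(w\ne r).$$

Let $\mathcal P$ be a partition of $V$ into $k$ subtrees. Let $f(x)$ be the product of the factors $x-y_w$, where $w$ runs through the roots of the members of $\mathcal P$ other than $r$. For $P\in\mathcal P$ with root $w$ define

$$a_P(x)=\begin{cases}f(x)&\text{if }w=r,\\[2pt] t^{2mw+m-w}\,f(x)/(x-y_w)&\text{otherwise.}\end{cases}$$

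The coefficients of $a_P$, and its values at the $z_v$, belong to $\mathbf Z[t]$ and have degree at most $2m^2k$.

**Lemma 1.** *The $a_P$, $P\in\mathcal P$, form a basis of the space of polynomials in $x$ of degree less than $k$ over $\mathbf Q(t)$. For each $v\in V$ the values $a_P(z_v)$ are nonzero, and their least order is attained only by the member $P$ that contains $v$.*

**Proof.** The $y_w$ are distinct. In a linear relation among the $a_P$, substituting $x=y_w$ shows that the member with root $w$ has coefficient zero. The coefficient of $f$ then vanishes too. This proves the first assertion.

Let $w\neq r$. If $v\in R(w)$, then $\operatorname{ord}(z_v-z_w)\ge 2m(w+1)$, so $\operatorname{ord}(z_v-y_w)=2mw+m$. If $v\notin R(w)$, the monomial $t^{2mw}$ occurs in $y_w$ but not in $z_v$, so $\operatorname{ord}(z_v-y_w)\le 2mw$. In particular $z_v\ne y_w$. Hence, for every member $P$, with root $w$ say,

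$$\operatorname{ord}a_P(z_v)-\operatorname{ord}f(z_v)\quad\begin{cases}=-w&\text{if }v\in R(w),\\ \ge m-w>0&\text{otherwise.}\end{cases}$$

Among the members whose root lies on $[r,v]$, the one containing $v$ has the root with the largest number. ∎

The next lemma does not involve the tree. Determinants are taken in a fixed basis.

**Lemma 2.** *Let $a_1,\dots,a_n$ be a basis of a vector space over $\mathbf Q(t)$. Let $\lambda$ be a linear functional, and let $b_1,\dots,b_n$ be vectors with $\operatorname{ord}\lambda(b_i)<\operatorname{ord}\lambda(a_i)$ for all $i$. Then by evaluating $O(n)$ determinants one can find $a_i'\in\{a_i,b_i\}$ such that*

$$\operatorname{ord}\det(a_1',\dots,a_n')<\operatorname{ord}\det(a_1,\dots,a_n).$$

**Proof.** Put $\varepsilon_i=\lambda(a_i)/\lambda(b_i)$ and $d_i=a_i-\varepsilon_ib_i$. Then $\operatorname{ord}\varepsilon_i>0$. The $d_i$ lie in the kernel of $\lambda\neq0$, so their determinant is zero. Replacing the $a_i$ by the $d_i$ one at a time gives

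$$\det(a_1,\dots,a_n)=\sum_{k=1}^n\varepsilon_k\det(d_1,\dots,d_{k-1},b_k,a_{k+1},\dots,a_n).$$

Some term on the right has order at most that of the left side. The determinant in that term has strictly smaller order. Now for $j=1,\dots,k-1$ in turn, expand this determinant using $d_j=a_j-\varepsilon_jb_j$. One of $a_j$, $b_j$ can be put in the place of $d_j$ without increasing the order. ∎

**The exchange algorithm for $K_0$**

Construct the basis of Lemma 1 for each $\mathcal P_i$. All $n$ bases span the polynomials of degree less than $n$.

i) For $i=1,\dots,n$ choose $P_i\in\mathcal P_i$ whose polynomial $a_i$ is not in the span of $a_1,\dots,a_{i-1}$.

ii) If the $P_i$ cover $V$, stop. Otherwise choose an uncovered vertex $v$, and let $b_i$ be the polynomial of the member of $\mathcal P_i$ that contains $v$.

iii) Apply Lemma 2 with $\lambda(a)=a(z_v)$. Set $a_i\leftarrow a_i'$, change the $P_i$ accordingly, and return to ii).

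**Theorem 3.** *Given $n$ partitions of a tree, each into at most $n$ subtrees, a colourful cover can be found in polynomial time.*

**Proof.** By Lemma 1, step i) is possible and the hypothesis of Lemma 2 holds in step iii). In the basis $1,x,\dots,x^{n-1}$, the determinant of the $a_i$ is a nonzero element of $\mathbf Z[t]$ of degree at most $2m^2n^2$. Its order is nonnegative and falls at each iteration, so there are at most $2m^2n^2$ iterations. After clearing the denominators $\lambda(b_i)$, every determinant needed has entries in $\mathbf Z[t]$ of polynomial degree and bit length, and can be evaluated in polynomial time. ∎

We now pass to a product $R_1\times\dots\times R_d$ of trees. For $d=1$, a *staged partition of type* $(k_1)$ is a partition into $k_1$ subtrees. For $d>1$, a staged partition of type $(k_1,\dots,k_d)$ is obtained by partitioning $R_1$ into $k_1$ subtrees and choosing, separately for each such subtree $P$, a staged partition $\mathcal Q_P$ of $R_2\times\dots\times R_d$ of type $(k_2,\dots,k_d)$. Its members are the sets $P\times Q$ with $Q\in\mathcal Q_P$.

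**Theorem 4.** *Let $n=k_1\cdots k_d$. From any $n$ staged partitions of $R_1\times\dots\times R_d$, all of type $(k_1,\dots,k_d)$, one can select one member each so as to cover the product. For fixed $d$ this takes polynomial time.*

**Proof.** Let $E$ be the space of polynomials over $\mathbf Q(t)$ of degree less than $k_s$ in $x_s$ for $s=1,\dots,d$. It has dimension $n$. We construct a point $\zeta_v\in\mathbf Z[t]^d$ for each vertex $v$ of the product, and an integer $L$, depending only on the trees and the type. We also construct, for each staged partition, a basis $(a_B)$ of $E$ with coefficients in $\mathbf Z[t]$, indexed by its members. These will satisfy $0\le\operatorname{ord}a_B(\zeta_v)<L$, with the least order attained only when $v\in B$.

For $d=1$ use Lemma 1. For $d>1$ let $\zeta'$, $L'$ and the bases $(a_Q)_{Q\in\mathcal Q_P}$ be given by induction for $R_2\times\dots\times R_d$. Apply Lemma 1 to $R_1$ with $t$ replaced by $t^{L'}$, and put

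$$\zeta_{(u,v')}=(z_u,\zeta'_{v'}),\qquad a_{P\times Q}=a_P(x_1)\,a_Q(x_2,\dots,x_d).$$

These polynomials form a basis. The order of the first factor is a multiple of $L'$, and that of the second lies in $[0,L')$. So the least order at $\zeta_{(u,v')}$ requires first $u\in P$ and then $v'\in Q$. We may take $L=L'(2|R_1|^2k_1+1)$.

The exchange algorithm now applies as before. For fixed $d$, all degrees and the number of vertices are polynomially bounded. ∎

## 3. A Hall condition for partitioning

A colourful cover cannot always be shrunk to a solution of $K_1$. Take a star with centre $0$ and leaves $1,\dots,6$. Let $\mathcal P_1=\mathcal P_2$ cut off the leaves $1,2,3$, and let $\mathcal P_3=\mathcal P_4$ cut off $4,5,6$. The cover

$$\{0,4,5,6\},\quad\{1\},\quad\{0,1,2,3\},\quad\{4\}$$

cannot be shrunk, because a large member that gives up the centre retains at most one leaf.

Let $T$ be obtained from $R$ by inserting a new vertex in each edge. It has fewer than $2n^2$ vertices. Let $C_i$ be the set of new vertices on the $n-1$ edges cut by $\mathcal P_i$, and let $\chi_i$ be its characteristic function. A subtree $S$ of $T$ is *$i$-admissible* if it does not contain both neighbours of any vertex in $C_i$. In that case $S\cap V$ is empty or is a subtree of $R$ lying in a member of $\mathcal P_i$. It is therefore enough to partition $T$ into admissible subtrees with distinct indices.

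We work with the following data:

- a forest $H$, consisting of a subgraph of $T$ and possibly some extra isolated vertices;
- a set of indices $A\subseteq N$;
- for each vertex $v$ of $H$, a list $M(v)\subseteq A$ and an integer $D(v)\ge0$.

At an extra vertex every $\chi_i$ is zero, and the vertex by itself counts as $i$-admissible. For $U\subseteq V(H)$ let $e(U)$ and $c(U)$ be the numbers of edges and components of $H[U]$. Let $e(U,U')$ be the number of edges between disjoint sets $U,U'$. Put

$$h(U)=D(U)+|U|-e(U)=D(U)+c(U),\qquad U(I)=\{v:M(v)\subseteq I\},$$

where $D(U)=\sum_{v\in U}D(v)$. For disjoint sets we have

$$h(U\cup U')=h(U)+h(U')-e(U,U').\tag{1}$$

**Definition.** $\Sigma=(H,A,M,D)$ is a *system* if $h(V(H))=|A|$ and

$$|\{u: uv\in E(H),\ i\notin M(u)\}|+\chi_i(v)\le D(v)\qquad(v\in V(H),\ i\in M(v)).\tag{2}$$

A *solution* of $\Sigma$ is a partition of $V(H)$ into subtrees $S_i$ of $H$, $i\in A$, each empty or $i$-admissible. An *obstruction* is a set $I\subseteq A$ with $h(U(I))>|I|$. To *settle* $\Sigma$ is to find a solution or an obstruction.

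An obstruction is always a proper subset of $A$. If some list is empty, then $\emptyset$ is an obstruction. A system may have both a solution and an obstruction, and either answer will serve.

We need three operations on systems.

**Splitting.** Call $I$ *tight* if $\emptyset\ne I\ne A$ and $h(U(I))=|I|$. For such an $I$ put $U=U(I)$. The *inner* system consists of $H[U]$ and $I$, with $M$ and $D$ unchanged. The *outer* system consists of $H-U$ and $A\setminus I$, with lists $M(v)\setminus I$, and with $D(v)$ reduced by the number of neighbours of $v$ in $U$.

**Lemma 5.** *Both are systems, and settling both settles $\Sigma$.*

**Proof.** The inner one is clearly a system, and its obstructions are obstructions of $\Sigma$.

A vertex $v\notin U$ has some $i\in M(v)\setminus I$. For every such $i$, all neighbours of $v$ in $U$ are counted in (2). So the reduced $D(v)$ is nonnegative and (2) is preserved. Using primes for the outer system, (1) gives

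$$h(U(I\cup J))=|I|+h'(U'(J))\qquad(J\subseteq A\setminus I).$$

With $J=A\setminus I$ this shows that the outer one is a system. It also shows that an outer obstruction $J$ gives the obstruction $I\cup J$ of $\Sigma$. Finally, solutions of the two systems together form a solution of $\Sigma$. ∎

**Removing a subtree.** Choose a vertex $v_0$ and $i\in M(v_0)$. Let $S$ be a maximal $i$-admissible subtree of $H$ that contains $v_0$ and has $i$ in all its lists. Form $\Sigma'$ by deleting $S$ from $H$, and deleting $i$ from $A$ and from every list. If $h(V(H)\setminus S)<|A|-1$, add an extra isolated vertex with list $A\setminus\{i\}$, choosing its value of $D$ to make up the difference.

**Lemma 6.** *$\Sigma'$ is a system, and a solution of $\Sigma'$ gives one of $\Sigma$. If $J$ is an obstruction of $\Sigma'$, then $J\cup\{i\}$ is an obstruction or a tight set of $\Sigma$.*

**Proof.** Let $v\in S$ have a neighbour $u\notin S$ with $i\in M(u)$. By maximality, $v\in C_i$ and the other neighbour of $v$ in $T$ belongs to $S$. There are therefore at most $\chi_i(v)$ such $u$. By (2), $v$ has at most $D(v)$ neighbours outside $S$. Now (1) gives, for every $U$,

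$$h(U\setminus S)\le h(U)-c(U\cap S).\tag{3}$$

In particular $h(V(H)\setminus S)\le|A|-1$. The deletions preserve (2), so $\Sigma'$ is a system. Given a solution of it, discard the added vertex and set $S_i=S$.

An obstruction $J$ of $\Sigma'$ is a proper subset of $A\setminus\{i\}$. Hence the added vertex is not in $U'(J)$, and $U'(J)=U(J\cup\{i\})\setminus S$. By (3), $h(U(J\cup\{i\}))\ge|J|+1$. Moreover $J\cup\{i\}$ is neither empty nor all of $A$. ∎

By induction on $|A|$, Lemmas 5 and 6 show that every system has a solution or an obstruction. The resulting recursion may be exponential, and the third operation is used to avoid this.

**Breaking ties.** Suppose that all lists are nonempty, and that $V(H)$ is partitioned into nonempty *units*, each a union of components. Let $\Gamma$ be the bipartite graph in which $i\in A$ is joined to a unit $W$ if $i$ occurs in a list of $W$. There are at most $h(V(H))\le n$ units, so $\Gamma$ has at most $2n$ vertices.

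Let $q$ assign integers to the edges of $\Gamma$. For $v$ in the unit $W$ put

$$\mu(v)=\max\{q(i,W):i\in M(v)\}.$$

We obtain $\Sigma_q$ from $\Sigma$ as follows. Keep in $M(v)$ only the indices attaining this maximum. Reduce $D(v)$ by the number of neighbours $u$ with $\mu(u)<\mu(v)$. Then delete all edges $uv$ with $\mu(u)\neq\mu(v)$. The units of $\Sigma_q$ are the nonempty sets $\{v\in W:\mu(v)=\theta\}$. We mark the data of $\Sigma_q$ by a subscript $q$, and set

$$G(q)=\sum_v(D(v)+1)\mu(v)-\sum_{uv\in E(H)}\max\{\mu(u),\mu(v)\}.$$

A vector $p\in\mathbf Z^A$ is regarded as the function $(i,W)\mapsto p_i$.

**Lemma 7.**

a) *$\Sigma_q$ is a system, and its solutions are solutions of $\Sigma$.*

b) *$G(q)-G(q-1_I)=h_q(U_q(I))$ for all $I\subseteq A$.*

c) *Let $p\in\mathbf Z^A$. If none of the sets $I_\theta=\{i:p_i\le\theta\}$ is an obstruction of $\Sigma$, then $G(p)\ge\sum_ip_i$.*

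**Proof.** We begin with b). Since $q$ is integral, subtracting $1_I$ lowers $\mu$ by one on $U_q(I)$ and leaves it unchanged elsewhere. The maximum on an edge falls by one exactly when every end attaining it lies in $U_q(I)$. The edges of this kind with unequal ends account for the reductions of $D$ on $U_q(I)$. Those with equal ends are the edges of $H_q[U_q(I)]$. This proves b).

Taking $I=A$ gives $h_q(V(H))=h(V(H))=|A|$. Now let $i\in M_q(v)$. A neighbour $u$ with $\mu(u)<\mu(v)$ has $i\notin M(u)$. So does a neighbour with $\mu(u)=\mu(v)$ and $i\notin M_q(u)$. Both kinds are counted in (2), so $D_q(v)\geq0$ and (2) holds for $\Sigma_q$. As $H_q$ is a spanning subgraph of $H$, a) follows.

For c), put $p^*=\max p_i$, and note that $\mu(v)\le\theta$ means $v\in U(I_\theta)$. Summing over the integers $\theta<p^*$,

$$G(p)=p^*|A|-\sum_\theta h(U(I_\theta))\ \ge\ p^*|A|-\sum_\theta|I_\theta|=\sum_ip_i.\qquad ∎$$

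## 4. Settling a system

We describe two procedures that call each other. In both, $s$ and $\ell$ are powers of two, with $\ell\ge2$.

- ONE$(s)$ settles a system with at most $s$ vertices.
- MANY$(s,\ell)$ settles a system whose units have at most $s$ vertices each, provided that $\Gamma$ has no cycle of length at most $\ell$.

The first halves the size of the components. The second doubles the girth of $\Gamma$ until the units can be treated separately. Both stop at once if $H$ is empty or some list is empty.

**Procedure ONE$(s)$**

i) If $s=1$, give the only vertex to an index in its list and stop.

ii) In a largest component of $H$ choose a vertex $v_0$ whose deletion leaves pieces of at most half the size of that component. Choose $i\in M(v_0)$ and form $\Sigma'$ as in Lemma 6. Every component of $\Sigma'$ has at most $s/2$ vertices.

iii) Apply MANY$(s/2,2)$ to $\Sigma'$, with the components as units. By Lemma 6 this gives a solution, an obstruction or a tight set of $\Sigma$. In the first two cases stop.

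iv) Split $\Sigma$ along the tight set, and apply ONE$(s)$ to both systems.

Each splitting divides the indices into two nonempty sets. Thus, counting the calls in iv), there are fewer than $2n$ calls of MANY$(s/2,2)$.

**Procedure MANY$(s,\ell)$ for $\ell\ge2n$**

Here $\Gamma$ is a forest. If there is only one unit, apply ONE$(s)$.

Otherwise root the components of $\Gamma$ and choose a unit $W$ of greatest depth. At most one index adjacent to $W$ is adjacent to another unit. Let $I_1$ be the set of indices adjacent to $W$. Let $I_2$ be obtained from $A$ by deleting the indices whose only neighbour is $W$. Put $Z_1=W$ and $Z_2=V(H)\setminus W$. Then

$$Z_j\subseteq U(I_j),\qquad h(Z_1)+h(Z_2)=|A|,\qquad |I_1|+|I_2|\le|A|+1.$$

Hence $h(Z_j)\ge|I_j|$ for some $j$. If $I_j$ is an obstruction, stop.

If it is not, then since $Z_j$ is a union of components, (1) forces $U(I_j)=Z_j$ and $h(Z_j)=|I_j|$. As $0<h(Z_j)<|A|$, the set $I_j$ is tight. Splitting along it separates $W$ from the other units. Apply ONE$(s)$ to the system on $W$, and repeat the present procedure on the other system.

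Altogether there are at most $n$ calls of ONE$(s)$.

**Procedure MANY$(s,\ell)$ for $\ell<2n$**

Put $K=(2n)^4$. The first claim is essentially from [8].

**Claim 1.** *One can find in polynomial time weights $\psi:E(\Gamma)\to\{0,\dots,K\}$ whose alternating sum is nonzero on every cycle of length at most $2\ell$.*

**Proof.** Two vertices of $\Gamma$ are joined by at most one path of length at most $\ell/2$. A cycle of length at most $2\ell$ is the union of four such paths, and is determined by their ends. So there are at most $K$ of these cycles, and they can be listed. Assign the weights one edge at a time. Each cycle completed by the current edge forbids one value, and $K+1$ values are available. ∎

**Claim 2.** *For any $p\in\mathbf Z^A$ and $q=p+\psi$, the graph $\Gamma_q$ has no cycle of length at most $2\ell$.*

**Proof.** An index $i$ can be adjacent to the new unit $\{v\in W:\mu(v)=\theta\}$ only if $\theta=q(i,W)$. Sending each new unit to the old unit containing it therefore maps the edges of $\Gamma_q$ injectively to those of $\Gamma$. A cycle of $\Gamma_q$ becomes a closed trail $i_1,W_1,\dots,i_k,W_k,i_{k+1}=i_1$ of the same length, with

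$$p_{i_j}+\psi(i_j,W_j)=p_{i_{j+1}}+\psi(i_{j+1},W_j)\qquad(j=1,\dots,k).$$

Adding these equations shows that the alternating sum of $\psi$ on the trail is zero. A closed trail that is not a cycle contains two edge-disjoint cycles, and so has length greater than $2\ell$. A cycle with alternating sum zero also has length greater than $2\ell$, by Claim 1. ∎

The procedure starts with $p=0$.

i) If one of the sets $\{i:p_i\le\theta\}$ is an obstruction of $\Sigma$, stop.

ii) Apply MANY$(s,2\ell)$ to $\Sigma_{p+\psi}$. If it finds a solution, stop.

iii) Otherwise it finds an obstruction $I$ of $\Sigma_{p+\psi}$. Set $p\leftarrow p-1_I$ and return to i).

Step ii) is justified by Claim 2 and Lemma 7a). To count the iterations, consider

$$\Psi(p)=G(p+\psi)-\sum_ip_i .$$

By Lemma 7b), step iii) decreases $\Psi$ by at least one. Adding $\psi$ changes each $\mu(v)$ by at most $K$, so

$$|G(p+\psi)-G(p)|\le K\bigl(|A|+2|E(H)|\bigr)\le5n^2K .$$

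Thus $\Psi(0)\le5n^2K$. By Lemma 7c), $\Psi(p)\ge-5n^2K$ whenever step ii) is reached. There are therefore $O(n^6)$ calls of MANY$(s,2\ell)$.

**Theorem 8.** *A system with $H=T$ can be settled in time $n^{O(\log^2n)}$.*

**Proof.** Every system that arises has $O(n^2)$ vertices and values $D(v)\le n$. The work between successive calls is polynomial. Let $\tau(s)$ be the worst running time of ONE$(s)$. Since $\ell$ is doubled $O(\log n)$ times before it reaches $2n$, the counts above give

$$\tau(s)\le n^{O(\log n)}\,\tau(s/2).$$

We may start with $s<4n^2$, and the result follows. ∎

## 5. Partitioning with one subtree from each partition

It remains to construct systems on $T$, and to make use of their obstructions. For a function $F$ on $V(T)$ write

$$\Delta F(v)=\sum_{u:\,uv\in E(T)}\bigl(F(u)-F(v)\bigr).$$

Root $T$ at $r$, and let $T(w)$ consist of $w$ and its descendants. Let $D_0(r)=n-1$, and $D_0(v)=0$ for $v\ne r$. Define $\varphi_i(r)=0$ and, if $w$ is a child of $v$,

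$$\varphi_i(w)=\varphi_i(v)-|C_i\cap T(w)|.$$

Since $|C_i|=n-1$ and $r\notin C_i$, this gives

$$D_0+\Delta\varphi_i=\chi_i.\tag{4}$$

For $p\in\mathbf Z^N$ put

$$F(v)=\max_i\bigl(\varphi_i(v)+p_i\bigr),\qquad M(v)=\{i:\varphi_i(v)+p_i=F(v)\},\qquad D=D_0+\Delta F .$$

**Claim 3.** *$\Sigma(p)=(T,N,M,D)$ is a system.*

**Proof.** The values of $\Delta F$ sum to zero, so $h(V(T))=(n-1)+1=n$. If $i\in M(v)$, then by (4)

$$D(v)-\chi_i(v)=\sum_{u:\,uv\in E(T)}\bigl(F(u)-\varphi_i(u)-p_i\bigr).$$

Every term is a nonnegative integer, and it is positive when $i\notin M(u)$. This proves (2), and also $D\ge0$. ∎

Our potential is

$$\Phi(p)=\sum_vF(v)\bigl(2D_0(v)+2-\deg v\bigr)-\sum_{uv\in E(T)}\bigl(F(u)-F(v)\bigr)^2-2\sum_ip_i .$$

**Claim 4.** *With $h$ and $U(I)$ taken in $\Sigma(p)$, we have $\Phi(p)-\Phi(p-1_I)=2\bigl(h(U(I))-|I|\bigr)$.*

**Proof.** Put $U=U(I)$, and let $b$ be the number of edges with exactly one end in $U$. Subtracting $1_I$ from $p$ replaces $F$ by $F-1_U$. The first sum in $\Phi$ falls by

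$$2D_0(U)+2|U|-2e(U)-b .$$

On an edge $uv$ with $v\in U$ and $u\notin U$, the square grows by $2(F(u)-F(v))+1$. The other squares do not change. So the second sum grows by $2\sum_{v\in U}\Delta F(v)+b$. Together these changes lower $\Phi$ by $2h(U)$, while the last term raises it by $2|I|$. ∎

**The algorithm for $K_1$**

Set $p\leftarrow0$.

i) Settle $\Sigma(p)$. If a solution is found, intersect its subtrees with $V$ and stop.

ii) Otherwise an obstruction $I$ is found. Set $p\leftarrow p-1_I$ and return to i).

**Theorem 9.** *Given $n$ partitions of a tree, each into at most $n$ subtrees, problem $K_1$ has a solution. One can be found in time $n^{O(\log^2n)}$, plus a polynomial in the size of the input.*

**Proof.** Let $\nu=|V(T)|$. The coefficients $2D_0(v)+2-\deg v$ sum to $2n$, and $F(r)=\max p_i$. Hence

$$\Phi(p)=2\Bigl(n\max_ip_i-\sum_ip_i\Bigr)+\sum_v\bigl(F(v)-F(r)\bigr)(2-\deg v)-\sum_{uv\in E(T)}\bigl(F(u)-F(v)\bigr)^2 .$$

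Each $\varphi_i$ changes by less than $n$ along an edge, and so does $F$. The last two sums are therefore together at most $B=4n\nu^2+n^2\nu$ in absolute value. The first term is nonnegative, and it vanishes at $p=0$. Thus $\Phi(0)\le B$, and $\Phi\ge-B$ everywhere.

By Claim 4, step ii) decreases $\Phi$ by at least two. So a solution is found after at most $B+1=O(n^5)$ applications of Theorem 8. ∎

For the fork-free case we use the following result of [3, Proposition 4 and the proof of Theorem 5]:

> If a fork-free family of subtrees covers $R$, then its members can be shrunk, in polynomial time, to disjoint and possibly empty subtrees that still cover $R$.

To obtain the pieces, pass to a minimal subcover and solve problem $C_1$ of [3] with unit costs. The optimum equals the number of members, and each member has a vertex that no other covers, so each is used exactly once.

Applying this result to the cover of Theorem 3 gives

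**Corollary 10.** *If $\mathcal P_1\cup\dots\cup\mathcal P_n$ is fork-free, then $K_1$ can be solved in polynomial time.* ∎

## 6. Further observations

Think of the vertices of $R$ as chores to be divided among $n$ agents. Agent $i$ has a cost $c_i(S)$ for each subtree $S$. We assume that $c_i(\emptyset)=0$ and that $c_i$ is monotone under inclusion. The *maximin share* of agent $i$ is

$$\sigma_i=\min_{\mathcal P}\ \max_{P\in\mathcal P}c_i(P),$$

where $\mathcal P$ ranges over the partitions of $V$ into at most $n$ subtrees. Take for $\mathcal P_i$ a partition attaining the minimum. For nonnegative additive costs it can be found in polynomial time [4]. Theorems 3 and 9 then give

**Corollary 11.** *For monotone costs on a tree there is a partition into possibly empty subtrees $S_1,\dots,S_n$ with $c_i(S_i)\le\sigma_i$ for all $i$. For nonnegative additive costs it can be found in time $n^{O(\log^2n)}$ plus a polynomial, and in polynomial time if the $S_i$ are allowed to overlap.* ∎

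The result quoted from [3] can also be applied before Theorems 3 and 9. Both theorems then hold when each $\mathcal P_i$ is a fork-free *cover* with at most $n$ members. Forks between different covers are allowed.

For example, suppose that $n$ firms each assign their own positive lengths to the edges of $R$, and that firm $i$ could serve all vertices within distance $\rho_i$ from $n$ centres. Distance subtrees for one length function are fork-free [3]. So we can place one centre for each firm, in polynomial time, so that every vertex is served by some firm within that firm's own radius.

Forks within a cover cannot be allowed. On a star with centre $0$ and four leaves, the covers $\{\{0,1,2\},\{0,3,4\}\}$ and $\{\{0,1,3\},\{0,2,4\}\}$ have no colourful cover.

We next determine how far the tree itself can be generalised.

**Proposition 12.** *Let $X$ be a connected graph, and replace subtrees by connected vertex sets. If $X$ has no cycle of length at least four, then Theorems 3 and 9 hold for $X$. Otherwise there is an instance with $n=2$ that has no colourful cover.*

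**Proof.** In the first case every block of $X$ is an edge or a triangle. Replace the edges of each triangle by a new vertex joined to its three corners. The result is a tree. Given a partition of $X$ into connected sets, put each new vertex in a member containing as many of its corners as possible. This gives a partition of the tree into the same number of subtrees. Conversely, the old vertices of any subtree form a connected or empty set in $X$. So solutions for the tree give solutions for $X$.

In the second case divide a cycle of length at least four into four nonempty arcs. Extend these, in cyclic order, to a partition of $X$ into connected sets $Q_1,\dots,Q_4$. The partitions $\{Q_1\cup Q_2,\,Q_3\cup Q_4\}$ and $\{Q_2\cup Q_3,\,Q_4\cup Q_1\}$ have no colourful cover. ∎

Finally, it remains open whether $K_1$ can be solved in polynomial time on every tree. The only superpolynomial step above is Theorem 8, so it would be enough to settle systems in polynomial time.
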